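# No-Regret Prior-independent Mechanisms with Multiple Value Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study revenue maximization against several ROI-constrained value maximizers whose value distributions are unknown to the seller. The best known prior-independent dynamic mechanism earns a $1/e$ fraction of the optimal welfare, and Deng, Mirrokni and Zhang asked whether a no-regret mechanism exists. We give one. With $n$ buyers and $T$ periods, its revenue falls short of the optimal welfare by $\tilde O(n^{3.5}\sqrt T)$, whichever equilibrium is played in each period. This holds in combinatorial auctions with arbitrary valuations, and the bound does not depend on the number of items. The main ingredient is a perturbed VCG auction with rebates, built from $N$ samples, whose equilibrium is essentially unique and loses $\tilde O(n^{3.5}/\sqrt N)$. The dependence on $N$ is optimal up to logarithms. We also treat buyers who discount the future.

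## 1 Introduction

Much of online advertising is bought by automated agents that maximize value under a return on investment (ROI) constraint: on average, payment must not exceed value [Aggarwal et al., 2019]. Against such buyers, a seller who knows the value distributions can do as well as one who sees the values. Balseiro et al. [2021b] showed that a second-price auction with suitably scaled payments has an equilibrium whose revenue is the entire optimal welfare. The scalars depend on the distributions, so one would like to learn them.

**Prior-independent dynamic auctions.** With one buyer, Deng and Zhang [2021] achieve regret $\tilde O(T^{2/3})$ against this benchmark. Deng, Mirrokni and Zhang [2022] state the case of several buyers as an open question. They obtain a $\frac12(1-1/e)$ fraction of the benchmark for a single item by learning an anonymous posted price, and show that no such price can guarantee more than $0.479$. Jiang and Skoulakis [2026] recently improved the fraction to $1/e$.

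**From one buyer to many.** The obstacle is that estimation errors are amplified in equilibrium. A small error leaves a buyer with slack in her ROI constraint, and she raises her bids until the slack is spent. If her allocation responds little to her bids, she raises them a lot. This changes the constraints of the other buyers, who then move as well. The seller also has to learn from the resulting bids, which are distorted by unknown amounts. We ask: *can a seller with no prior information still collect the whole optimal welfare in the long run, however the buyers coordinate on an equilibrium?*

### 1.1 Our Results

The answer is yes, for any number of buyers and items. We first solve the static problem, in which the seller has samples.

**Theorem 1** (Informal Version of Theorem 3). *From $N$ samples one can build an auction in which every equilibrium has revenue within $\tilde O(n^{3.5}/\sqrt N)$ of the optimal welfare.*

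**Proposition 1** (Informal Version of Proposition 3). *A loss of $\Omega(1/\sqrt N)$ is unavoidable.*

The auction perturbs the bids by random weights, so that each buyer's allocation responds to her own bids. Noise strong enough to control all buyers at once would destroy too much welfare. We therefore mix a short sequence of finer and finer perturbations. Each confines the equilibrium to the region in which the next one is effective, and on the last region best responses contract.

Our main result removes the samples.

**Theorem 2** (Informal Version of Theorem 4). *There is a prior-independent dynamic mechanism whose regret against the optimal welfare is $\tilde O(n^{3.5}\sqrt T)$ in every equilibrium.*

**Proposition 2** (Informal Version of Proposition 4). *For fixed $n$ and a fixed set of items, the rate $\tilde O(\sqrt T)$ persists under any fixed discount factor below $1$.*

The guarantees have a price. Our auctions pay rebates, so an individual payment can be negative. Payments of magnitude $O(\alpha)$ cost an additional $O(n/\alpha)$ per period, and Theorem 2 uses $\alpha=\sqrt T$. We make no claim about running time, and we do not prove that $\sqrt T$ is the optimal dynamic rate.

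### 1.2 Further Related Work

**Mechanism design with value maximizers.** Without information about values, randomization can improve worst-case welfare [Mehta, 2022], but a constant-factor loss remains [Liaw et al., 2023]. Balseiro et al. [2021a] reduce the loss using signals about individual values. Subsidies appear in the optimal single-buyer mechanism of Balseiro et al. [2024]. Liu et al. [2026] obtain half of the first-best revenue when values are public and constraints are private. For combinatorial auctions with known priors, Deng et al. [2022] and Kroll and Reiffenhäuser [2026] give constant-factor welfare guarantees under per-realization ROI constraints. In standard auctions, interacting autobidders can fail to converge [Paes Leme et al., 2024, Yang et al., 2026].

**Techniques we borrow.** Random prices as an elicitation device go back to Becker et al. [1964], and ours plays the role of the exploration mechanism of Deng and Zhang [2021]. We use Laplace noise for the stability property behind differential privacy [Dwork et al., 2006]. Our mixing probabilities resemble inverse-gap weighting [Abe and Long, 1999]. Delayed feedback as a defense against discounting agents is from Haghtalab et al. [2022]. Unlike Caillaud and Robert [2005], we never ask a buyer about another buyer.

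## 2 Preliminaries

**Basic setup.** Buyer $i\in[n]$ has a finite set $A_i\ni\emptyset$ of bundles, and $\bar A=\max_i|A_i|$. The feasible allocations $a\in\prod_iA_i$ include all that serve at most one buyer, and are closed under replacing a bundle by $\emptyset$. The seller has a production cost $c(a)\in[0,1]$, which vanishes on the empty allocation and does not increase under such replacements. Valuations $v_i:A_i\to[0,1]$, with $v_i(\emptyset)=0$, are drawn independently from arbitrary distributions $D_i$. We write $\|\cdot\|$ for the maximum norm, and set
$$s_i=\mathbb E\|v_i\|,\qquad \nu_i=(\mathbb E\|v_i\|^2)^{1/2}\ge s_i,\qquad \mathrm{OPT}=\mathbb E\Big[\max_a\sum_iv_i(a_i)-c(a)\Big].$$
Welfare and revenue are both net of production cost. The single-item setting of Deng et al. [2022] has $A_i=\{\emptyset,\text{item}\}$ and $c=0$.

**ROI-constrained value maximizers.** An auction maps messages to a random allocation and payments. Each buyer sees her valuation before acting, and must have a message under which she never pays a positive amount. Fix the other buyers' strategies, and let $V(\beta)$ and $P(\beta)$ be a buyer's expected value and payment under a possibly randomized strategy $\beta$. The strategy is *feasible* if $P(\beta)\le V(\beta)$. It is a *$\xi$-best response* if it is feasible and no feasible strategy has value above $V(\beta)+\xi$. A *$\xi$-equilibrium* is a profile of $\xi$-best responses, and an equilibrium is a $0$-equilibrium. Feasibility implies that revenue is at most $\mathrm{OPT}$.

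We use a quantitative form of the Lagrangian argument of Aggarwal et al. [2019].

**Lemma 1.** *Suppose $\mu>1$, the strategy $\beta^*$ maximizes $\mu V-P$, and $V(\beta^*)=P(\beta^*)$. Let $\Delta(\beta)=(\mu V-P)(\beta^*)-(\mu V-P)(\beta)$. Then $\beta^*$ is a best response, and every $\xi$-best response $\beta$ has $\Delta(\beta)\le\mu\xi$ and $V(\beta)-P(\beta)\le\mu\xi$.*

*Proof.* We have $\Delta(\beta)+(V(\beta)-P(\beta))=(\mu-1)(V(\beta^*)-V(\beta))$. For feasible $\beta$, both terms on the left are nonnegative. $\square$

**Conventions.** $T$ is a size parameter, at least $n$ and at least a large absolute constant. In the remaining cases, selling nothing meets our bounds. We put $L=\lceil\log_2T\rceil$ and $M=T^8$. The notation $\tilde O$ hides powers of $L$.

## 3 Warm-up: A Random Posted Price

A *bid* is a function $b:A_i\to[0,\infty)$ with $b(\emptyset)=0$. The following *offer* is a component of our auction. Draw a price with density
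$$\varphi(x)=\tfrac1{12}\min\{1,(2/x)^{3/2}\}\qquad(x>0).$$
This has mass $1/2$, and with the remaining probability the price is infinite. With probability $1/2$ the price applies to the bundle with the highest bid, and otherwise to a uniformly random bundle. The buyer gets that bundle if her bid on it is at least the price.

The offer is truthful for quasi-linear buyers. Direct integration gives four properties.

- **(O1)** The probability of a sale is $q(b)\le\min\{1/2,\|b\|/12\}$, and $q(mb)$ is concave in $m\ge0$.
- **(O2)** If $\|b\|\le2$, the expected price paid is half the expected bid on the bundle received. For $m\le2$, the expected value from bidding $mv$ is linear in $m$ and at least $m\|v\|^2/24$.
- **(O3)** If $\|b\|\ge2$, the expected price paid is $\Omega(\sqrt{\|b\|})$.
- **(O4)** A quasi-linear buyer with valuation $u$, $\|u\|\le M$, who bids at distance at least $\zeta\le1$ from $u$ loses at least $\zeta^2\varphi(M+1)/(4\bar A)$.

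If the seller charges twice the price, truthful bidding makes the ROI constraint tight by (O2). It is then a best response for every distribution, by Lemma 1 with $\mu=2$. So the offer reveals valuations. It wastes a constant amount of welfare, however, so we can afford to use it only rarely.

## 4 Extracting the Optimal Welfare from Samples

**Theorem 3.** *Given $2N$ independent valuation profiles, one can construct an auction that has an equilibrium and satisfies the following with probability at least $1-N^{-5}$. Every equilibrium has revenue at least $\mathrm{OPT}-O(n^{3.5}\log^{2.5}N/\sqrt N)$.*

The dependence on $N$ is optimal up to logarithms. Proofs omitted here are in Appendix A.

**Proposition 3.** *Consider one buyer and one item of cost $1/2$. For every map from $N$ samples to auctions there is a distribution on which the expected equilibrium revenue is at most $\mathrm{OPT}-\Omega(1/\sqrt N)$.*

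### 4.1 The Auction

The *input* consists of a parameter $\alpha\in[4,T]$, estimates $\hat s_i\in[0,1]$, and $N\le T$ bid profiles $x^1,\dots,x^N$ with $\|x_i^t\|\le2$. Set
$$\varepsilon=\sqrt{nL^3/N},\qquad \lambda=C_0n^2L\varepsilon+1/\alpha,\qquad K=nL,\qquad \delta_0=1/(4L).$$
Here $C_0$ is a large absolute constant, and the constants hidden in Section 4.2 do not depend on it. Buyer $i$ is *active* if $\hat s_i\ge\lambda$. Let $\eta_i=\lambda/\hat s_i$ for active buyers and $\eta_i=1$ for the others. Let $c^+(a)$ be $c(a)$ plus $4/\alpha$ for each buyer served.

**The base auction at scale $\delta\in(0,\delta_0]^n$.** Given bids $b$:

1. Put each buyer $i$ in a set $Q$ independently with probability $\eta_i$. Pick a buyer uniformly at random. If she is in $Q$, make her the offer of Section 3. If she buys, stop.
2. Draw independent weights $w_i=(1-\delta_i^2)e^{\delta_iZ_i}$, where $Z_i$ has density $e^{-|z|}/2$. Among allocations that give nothing to $Q$, choose $a$ to maximize $\sum_iw_ib_i(a_i)-c^+(a)$, breaking ties by a fixed order. Let $W$ be the maximum, and $W_{-i}$ the maximum subject also to $a_i=\emptyset$. Buyer $i$ pays $b_i(a_i)-(W-W_{-i})/w_i$.

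Step 2 is a weighted VCG auction, and whether it is reached does not depend on the bids of its participants. So the base auction is truthful for quasi-linear buyers. A buyer served in Step 2 pays between $4/(\alpha w_i)$ and $b_i(a_i)$. The weights satisfy
$$\mathbb Ew_i=1,\qquad \operatorname{Var}w_i\le4\delta_i^2,\qquad \Pr[w_i>2]\le T^{-4}/2.$$

Below, $a$ always denotes the allocation that Step 2 would choose, whether or not it is reached. Let $p_i^\delta(b)$ be buyer $i$'s expected payment in the base auction, and $X_i^\delta(b)$ her expected bid on the bundle she receives. Define
$$g_i^\delta=p_i^\delta-X_i^\delta/\alpha,\qquad H_i^\delta(b)=\mathbb E[(w_i-1)\,b_i(a_i)].$$
We will see that $H_i^\delta$ bounds both the welfare lost to buyer $i$'s noise (from above) and her responsiveness to her own bid (from below).

**Choosing the scales.** Start from $\delta^1=(\delta_0,\dots,\delta_0)$. At stage $k$, compute
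$$\hat h_k=\max_i\frac1N\sum_tH_i^{\delta^k}(x^t),$$
attained by buyer $i_k$. If $\hat h_k\le\lambda$, stop and put $\ell=k$. Otherwise put $\pi_k=\lambda/(K\hat h_k)$, and obtain $\delta^{k+1}$ by halving coordinate $i_k$.

Since $|H_i^\delta(x^t)|\le4\delta_i$ and $\lambda\ge1/T$, each coordinate is halved at most $L$ times and stays above $1/(8T)$. Hence $\ell-1\le K$, and $\pi_\ell=1-\sum_{k<\ell}\pi_k$ is nonnegative.

**Allocation and payments.** The seller secretly draws $k\sim\pi$ and allocates by the base auction at scale $\delta^k$. Let $p_i$ and $g_i$ be the corresponding averages over $k$. An inactive buyer pays $2p_i(b)$. An active buyer pays
$$\alpha\big(p_i(b)-r_i(b_{-i})\big),\qquad\text{where}\qquad r_i(b_{-i})=T^{-2}+\frac1N\sum_tg_i(x_i^t,b_{-i}).$$
The rebate $r_i$ is an estimate of the amount that makes her ROI constraint tight under truthful bidding.

We have $0<r_i\le3$. Indeed $g_i(x_i^t,\cdot)\le2$. The offer contributes nonnegatively to $g_i$ by (O2), and so does Step 2 whenever $w_i\le2$, so $g_i(x_i^t,\cdot)\ge-T^{-4}$. In particular, a buyer who bids zero never pays a positive amount.

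### 4.2 Every Equilibrium Is Nearly Optimal

We need three preparatory lemmas. Write $\|y\|_\delta=\sum_j|y_j|/\delta_j$ and $m\circ v=(m_jv_j)_j$. The scale $\delta$ ranges over those the procedure can reach.

**Lemma 2** (Smoothing).

- *(a) On bids of size $T^{O(1)}$, the functions $p_i^\delta$, $X_i^\delta$, $H_i^\delta$, $\mathbb E[b_i(a_i)]$ and $\mathbb E[c^+(a)]$ are $T^{O(1)}$-Lipschitz.*
- *(b) Fix a profile $u$ and let each buyer $j$ bid $e^{y_j}u_j$. Let $U_i(y)=\mathbb E[u_i(a_i)\mathbf 1\{\text{Step 2 is reached}\}]$. Moving from $y$ to $y'$ changes each of the following by a factor of at most $e^{\|y-y'\|_\delta}$: the expectation of any nonnegative function of $(Q,a)$; the derivative $\partial_iU_i\ge0$; and, if $y_i=y_i'$, the quantities $p_i^\delta$ and $X_i^\delta$.*
- *(c) If $\|u_i\|\le2$, then $H_i^\delta(u)\le2\delta_i\,\partial_iU_i(0)+2T^{-2}$.*

The next lemma concerns vectors $m$ with $m_j\in[1/\alpha,M]$ for active $j$ and $m_j=1$ otherwise. Given profiles $v^1,\dots,v^N$, define
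$$G_i^\delta(u,m)=\mathbb E_{v_{-i}}\,g_i^\delta(m_iu,\,m_{-i}\circ v_{-i}),\qquad \mathrm{Err}_i^\delta(m)=\frac1N\sum_tG_i^\delta(v_i^t,m)-\mathbb E\,G_i^\delta(v_i,m).$$

**Lemma 3** (Concentration). *Fix estimates with $|\hat s_j-s_j|\le\varepsilon$ for all $j$. With probability at least $1-T^{-6}$ over $N$ independent profiles, the following hold for all $\delta$, all active $i$, and all $m,m'$ with $m_i=m_i'\in[1/2,2]$.*

- *(a) $|\mathrm{Err}_i^\delta(m)|=O(\varepsilon\nu_i)$.*
- *(b) If $d=\|\ln m-\ln m'\|_\delta\le2$, then $|\mathrm{Err}_i^\delta(m)-\mathrm{Err}_i^\delta(m')|\le O(\varepsilon\nu_i)\,d+2^{-L^3}T^{O(1)}$.*
- *(c) If $m\in[1/2,2]^n$, then $\big|\frac1N\sum_tH_i^\delta(m\circ v^t)-\mathbb EH_i^\delta(m\circ v)\big|=O(\varepsilon)$.*

For the rest of this section, $C_1$ is a large absolute constant and
$$2^{-L^3}\le\zeta\le T^{-C_1},\qquad \xi\le\zeta^4/\bar A.$$

**Lemma 4** (Best responses). *For every input, the auction has an equilibrium. Moreover, suppose buyer $i$ is inactive or $|\hat s_i-s_i|\le\varepsilon$, and fix any strategies of the others. Then there is a multiplier $m_i\in[1/\alpha,M]$, equal to $1$ if $i$ is inactive, such that:*

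- *bidding $m_iv_i$ makes her ROI constraint tight;*
- *every $\xi$-best response $\beta$ satisfies $\Pr[\|\beta(v_i)-m_iv_i\|\ge\zeta]\le\zeta$ and $P(\beta)\ge V(\beta)-\zeta$.*

Call the input *$\zeta$-accurate* if $|\hat s_i-s_i|\le\varepsilon$ for all $i$, and there are profiles $v^t$ satisfying the conclusions of Lemma 3 and numbers $\kappa_i$ such that, for every active $i$ and every $t$,
$$|\kappa_i-1|\le4\varepsilon/s_i,\qquad \|x_i^t-\kappa_iv_i^t\|\le\zeta .$$
The numbers $\kappa_i$ allow for the rescaling of samples in Section 5.

**Lemma 5.** *If the input is $\zeta$-accurate, there is $\bar m\in[1/2,2]^n$ such that in every $\xi$-equilibrium:*

- *each buyer $i$ bids within $T^{C_1}\zeta$ of $\bar m_iv_i$ with probability at least $1-\zeta$;*
- *revenue is at least $\mathrm{OPT}-O(n\lambda)$.*

*Proof.* An active buyer has $\nu_i\ge s_i\ge\lambda/2$, $\hat s_i\le2s_i$ and $\kappa_i\in[0.9,1.1]$. Put $\kappa_i=1$ for inactive buyers. Write multipliers as $m_i=\kappa_ie^{y_i}$, so that $y_i=0$ for inactive buyers. We write $\zeta'$ for any term of size $T^{O(1)}\zeta$. For large $C_1$, such terms are at most $T^{-2}\le\varepsilon\nu_i$.

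**Step 1: the equilibrium equations.** When everyone bids $m\circ v$, let $V_i(y)$ be buyer $i$'s expected value and let $S_i(y)=\mathbb Ep_i$. For active $i$, define
$$\Gamma_i=S_i-V_i/\alpha,\qquad I_i(y)=\Gamma_i(y)-\Gamma_i(0,y_{-i}),\qquad e_i(y_{-i})=\mathbb Er_i-\Gamma_i(0,y_{-i}).$$
Her ROI constraint is tight exactly when $\Gamma_i=\mathbb Er_i$. By Lemmas 4 and 2(a), the multipliers of any $\xi$-equilibrium therefore satisfy
$$I_i(y)=e_i(y_{-i})\pm\zeta'\qquad\text{for all active }i.\tag{1}$$

By the definition of the rebate and Lemma 2(a),
$$e_i(y_{-i})=T^{-2}+\sum_k\pi_k\,\mathrm{Err}_i^{\delta^k}(\kappa_i,m_{-i})+\frac{(1-\kappa_i)V_i(0,y_{-i})}{\alpha}\pm\zeta'.$$
Since $V_i\le s_i$, the third term has size at most $4\varepsilon/\alpha\le4\varepsilon\lambda\le8\varepsilon\nu_i$. By Lemma 2(b), it changes by a factor of at most $e^{d}$, where $d=\|y-y'\|_{\delta^\ell}$. Note that $\|\cdot\|_{\delta^k}\le\|\cdot\|_{\delta^\ell}$ for all $k$. So Lemma 3 gives
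$$|e_i(y_{-i})|=O(\varepsilon\nu_i),\qquad |e_i(y_{-i})-e_i(y'_{-i})|\le O(\varepsilon\nu_i)\,d+\zeta'\quad\text{if }d\le2.\tag{2}$$

**Step 2: responsiveness.** Truthfulness of the base auction gives the envelope identity $\partial_iS_i=m_i\partial_iV_i$. Hence $\partial_i\Gamma_i=(m_i-1/\alpha)\partial_iV_i$. This is nonnegative for $m_i\ge1/\alpha$, and at least $\partial_iV_i/4$ for $|y_i|\le1/2$.

Buyer $i$ receives the offer with probability $\eta_i/n$, and $\eta_i\nu_i^2\ge\lambda\nu_i/2$. By (O2),
$$\partial_i\Gamma_i(y)=\Omega(\lambda\nu_i/n)\qquad\text{whenever }|y_i|\le1/2.\tag{3}$$

Now let $k<\ell$ and $i=i_k$. By Lemmas 2(a) and 3(c), $\mathbb EH_i^{\delta^k}(\kappa\circ v)\ge\hat h_k-O(\varepsilon)\ge\hat h_k/2$. By Lemma 2(c), scale $\delta^k$ contributes $\pi_k\cdot\Omega(\hat h_k/\delta_i^k)$ to $\partial_iV_i(0)$. Lemma 2(b) extends this to nearby points:
$$\partial_i\Gamma_i(y)=\Omega\Big(\frac{\lambda}{K\delta_i^k}\Big)\qquad\text{whenever }\|y\|_{\delta^k}\le1.\tag{4}$$

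**Step 3: confinement.** Let $B_k=\{y:|y_j|\le\delta_j^k/n\text{ for all }j\}$. We show by induction that every solution of (1) lies in $B_k$ for all $k\le\ell$.

Since $\Gamma_i$ is nondecreasing in $y_i$, (1)–(3) give $\min\{|y_i|,1/2\}=O(n\varepsilon/\lambda)$. For large $C_0$ this is at most $\delta_0/n$, so $y\in B_1$.

Suppose $y\in B_k$ with $k<\ell$, and let $i=i_k$. Then (4) holds on the segment from $(0,y_{-i})$ to $y$. By (1) and (2),
$$|y_i|=O(K\varepsilon/\lambda)\,\delta_i^k\le\delta_i^k/(2n),$$
so $y\in B_{k+1}$.

**Step 4: uniqueness.** On $B_\ell$, every active buyer satisfies
$$\partial_i\Gamma_i=\Omega\Big(\frac{\lambda\nu_i}{K\delta_i^\ell}\Big).\tag{5}$$
This follows from (3) if coordinate $i$ was never halved, and otherwise from (4) at its last halving.

Let $y,y'$ solve (1), and let $d=\|y-y'\|_{\delta^\ell}\le2$. The offer's contribution to $\partial_i\Gamma_i$ does not depend on $y_{-i}$. Integrating Lemma 2(b) in the $i$-th coordinate therefore gives
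$$|I_i(y_i',y_{-i})-I_i(y')|\le(e^d-1)|I_i(y')|=O(\varepsilon\nu_i)\,d.$$
By (1) and (2), also $|I_i(y)-I_i(y')|\le O(\varepsilon\nu_i)d+\zeta'$. Combining these with (5),
$$|y_i-y_i'|/\delta_i^\ell\le O(K\varepsilon/\lambda)\,d+\zeta'.$$
Summing over $i$ gives $d\le d/2+\zeta'$, since $\lambda\ge C_0nK\varepsilon$. So all solutions are within $\zeta'$ of one another. Taking $\bar m$ from any one of them and applying Lemma 4 proves the first claim.

**Step 5: revenue.** Let $F(a)=\sum_j\kappa_jv_j(a_j)-c^+(a)$, and let $a^*$ maximize $F$ among allocations that give nothing to $Q$. At $y=0$, optimality of $a$ for the weighted objective gives
$$0\le F(a^*)-F(a)\le\sum_j(w_j-1)\kappa_j\big(v_j(a_j)-v_j(a_j^*)\big).$$
The allocation $a^*$ is independent of $w$, and $\mathbb Ew_j=1$. So at scale $\delta^k$ the expected gap is at most $\sum_j\mathbb EH_j^{\delta^k}(\kappa\circ v)\le n(\hat h_k+O(\varepsilon))$.

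At any $y\in B_\ell$ the gap is at most $e$ times larger, by Lemma 2(b). We have $\sum_{k<\ell}\pi_k\hat h_k\le\lambda$ and $\hat h_\ell\le\lambda$, so the average gap is $O(n\lambda)$. Passing from $m\circ v$ to the actual bids changes $\mathbb EF(a)$ by $\zeta'$, by Lemmas 4 and 2(a).

There are four other losses of welfare:

- Excluding $Q$ costs at most $\sum_j\eta_js_j\le2n\lambda$.
- Using $c^+$ in place of $c$ costs at most $4n/\alpha\le4n\lambda$.
- Using $\kappa\circ v$ in place of $v$ costs at most $2\sum_j|\kappa_j-1|s_j\le8n\varepsilon$.
- By (O1), the offer preempts Step 2 with probability $O(\lambda)$, and then costs at most $n+1$.

Thus welfare is at least $\mathrm{OPT}-O(n\lambda)$. By Lemma 4, revenue is within $n\zeta$ of welfare. $\square$

*Proof of Theorem 3.* Take $T=N$ and $\alpha=\sqrt N$. Let $\hat s_i$ be the average of $\|v_i\|$ over the first $N$ profiles, and let the $x^t$ be the other $N$. By Hoeffding's inequality and Lemma 3, the input is $T^{-C_1}$-accurate with $\kappa_i=1$, with probability at least $1-N^{-5}$. Apply Lemmas 4 and 5. $\square$

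**Remark on stability.** Steps 3 and 4 use one buyer's equation at a time, so they also describe simultaneous best responses from arbitrary starting strategies. These reach $B_\ell$ within $K+2$ rounds. Each later round halves the distance to equilibrium, up to the additive term $\zeta'$. A buyer only has to tune one multiplier until her ROI constraint is tight.

## 5 Prior-Independent Dynamic Auctions without Regret

**Setup.** There are $T$ periods with fresh independent valuations. In each period the seller announces an auction, chosen from the past messages, and each period has its own ROI constraints. As in Proposition 6 of Deng et al. [2022], we begin with buyers who optimize each period separately. We allow any $\xi_0$-equilibrium in each period, where
$$\xi_0=2^{-4L^3}e^{-4\sqrt T}/\bar A.$$
The equilibrium may be selected adversarially as a function of the past. The *regret* is $T\cdot\mathrm{OPT}$ minus the expected total revenue.

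**Theorem 4.** *For every $\alpha\in[4,T]$ there is a prior-independent dynamic mechanism such that every auction it announces has an equilibrium and, for all distributions and all selections of $\xi_0$-equilibria, the regret is at most*
$$\tilde O(n^{3.5}\sqrt T)+O(nT/\alpha).$$
*With probability at least $1-1/T$, all payments have magnitude $O(\alpha)$.*

By Lemma 5, bids in our auction are nearly multiples of the valuations, with the same multipliers each time the auction is repeated. So they can serve as samples once the multipliers are removed, and for this it suffices to know each $s_i$. Estimating $s_i$ to accuracy $T^{-1/2}$ by averaging truthful bids would take about $T$ wasteful periods. We use the ROI constraint instead.

**Lemma 6** (Calibration). *There is a procedure that uses $\tilde O(n\sqrt T)$ periods, in $O(nL)$ blocks during each of which the auction is fixed. With probability $1-O(T^{-4})$, it outputs $\hat s_i\in[0,1]$ with $|\hat s_i-s_i|=O(L/\sqrt T)$ for all $i$, and all its payments have magnitude $O(1)$. Its auctions have equilibria, and its revenue is at least $-2$ in each period.*

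The idea is to give a buyer her favorite bundle for free with probability $1/2$, and let her pay extra to raise this probability slightly. She spends her surplus of $s_i/2$ on this option. We then give her a cash rebate $R$ instead of the free allocation. Comparing her behavior in the two cases reveals which of $s_i/2$ and $R$ is larger.

**The mechanism.** Run the procedure of Lemma 6. Then run epochs $k=0,1,\dots$ of $2^k$ periods each, stopping at time $T$. Epoch $0$ uses the auction of Section 4.1 with all buyers inactive. Epoch $k\ge1$ uses that auction with the estimates $\hat s_i$ and the $N=2^{k-1}$ bid profiles $b^t$ of the previous epoch, rescaled as
$$x_i^t=\frac{\hat s_i}{\frac1N\sum_\tau\|b_i^\tau\|}\;b_i^t .$$
We truncate $x_i^t$ at $2$, and set it to zero if the denominator vanishes.

*Proof of Theorem 4.* Suppose calibration succeeds, so that $|\hat s_i-s_i|\le\varepsilon$ in every epoch. The valuations of each epoch are independent of $\hat s$. With probability $1-O(T^{-4})$, those of every epoch satisfy Lemma 3 with the parameters of the next epoch, and also $|\frac1N\sum_t\|v_i^t\|-s_i|\le\varepsilon$ for all $i$.

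We show by induction that, outside an event of probability $O(T^{-4})$, all bids in epoch $k$ are within $\zeta_k=T^{O(k)}2^{-L^3}$ of $\bar m_iv_i^t$, for one vector $\bar m\in[1/2,2]^n$ depending on the epoch. For $k=0$ this is Lemma 4.

Assume it for epoch $k-1$. For each buyer active in epoch $k$, put
$$\kappa_i=\hat s_i\Big/\frac1N\sum_t\|v_i^t\|.$$
Then $|\kappa_i-1|\le2\varepsilon/(s_i-\varepsilon)\le4\varepsilon/s_i$, and the denominator is at least $1/(4T)$. The multiplier $\bar m_i$ cancels in the rescaling, so $\|x_i^t-\kappa_iv_i^t\|\le T^{O(1)}\zeta_{k-1}$. The input of epoch $k$ is therefore $T^{O(1)}\zeta_{k-1}$-accurate.

There are at most $L+1$ epochs, so this accuracy is at most $2^{O(L^2)-L^3}\le T^{-C_1}$, and Lemma 5 applies with $\xi=\xi_0$. A union bound over buyers and periods completes the induction.

Whether an epoch's input is accurate is determined before the epoch begins. If it is, each period of the epoch has conditional expected regret $O(n\lambda)$, by Lemma 5. These terms sum to
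$$\sum_{k\le L}2^k\cdot O\Big(n^3L\sqrt{nL^3/2^k}+n/\alpha\Big)=O\big(n^{3.5}L^{2.5}\sqrt T+nT/\alpha\big).$$
Revenue is never below $-3n\alpha-1$ in a period, so failures add $O(1)$. Calibration and epoch $0$ add $\tilde O(n^2\sqrt T)$. Finally, when no failure occurs all bids in the epochs are at most $3$, which bounds the payments. $\square$

**Buyers who care about the future.** Now let buyers maximize value discounted by a factor $\gamma<1$, subject to the same per-period constraints. Strategies depend on the current valuation and on the history published by the seller. Call a profile *stable* if, after every public history, each buyer's current strategy is feasible and no feasible change to it raises her discounted value, measured from the current period, by more than $\xi_0/2$. Every perfect public equilibrium is stable.

**Proposition 4.** *For every $\gamma<1$ there is a prior-independent mechanism that has a stable profile and whose regret in every stable profile is at most the bound of Theorem 4 plus $\tilde O\big(n^2(\sqrt T+\log\bar A)/(1-\gamma)\big)$.*

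**Remark on precision.** Only calibration requires buyers to optimize with exponential precision. One can instead keep all buyers inactive for $\lceil T^{2/3}\rceil$ periods, and then use their bids as the samples in Section 4 with $\alpha=T^{1/3}$. By Lemmas 4 and 5, this has regret $\tilde O(n^{3.5}T^{2/3})$ and tolerates $\xi=1/(\bar A\,T^{O(1)})$.

## 6 Conclusion and Future Work

Not knowing the distributions costs a seller only a vanishing amount per period against any number of value maximizers, even with arbitrary combinatorial valuations and adversarial equilibrium selection. The most natural remaining question is whether the same holds without rebates. Other directions are the optimal dynamic rate with several buyers, the dependence on $n$, and valuations that are correlated across buyers.

## A Omitted Proofs

*Proof of Proposition 3.* Let $D$ and $D'$ give the values $(\frac14,\frac34,1)$ the probabilities $(\frac12,\frac14,\frac14)$ and $(\frac12-\theta,\frac14+5\theta,\frac14-4\theta)$, respectively. The efficient allocation gives the buyer value $7/16$ under $D$, and $7/16-\theta/4$ under $D'$. Every misallocation costs at least $1/4$ in welfare.

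Suppose an auction has an equilibrium that loses at most $\theta/32$ under $D'$. Then it misallocates with probability at most $\theta/8$, so the buyer's value, and hence her payment, is below $7/16$.

A buyer with distribution $D$ can imitate this strategy through the monotone coupling. She then wins on her top $\frac12+\theta$ quantiles, except with probability $\theta/8$. Her value is at least $7/16+\theta/8$, so the imitation is feasible. Every best response under $D$ must therefore win at value $1/4$ with probability at least $\theta/2$, and loses at least $\theta/8$.

So every auction loses at least $\theta/32$ on one of the two distributions. Their KL divergence is $O(\theta^2)$. For $\theta$ a small constant times $N^{-1/2}$, the two laws of the samples are within total variation distance $1/2$, and the claim follows. $\square$

*Proof of Lemma 2.* Let $f_i$ be the density of $\ln w_i$, so that $|(\ln f_i)'|\le1/\delta_i$. Condition on $Q$. Step 2 is reached with probability
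$$\theta=1-\frac1n\sum_{j\in Q}q(b_j)\in[1/2,1],$$
independently of the weights.

(a) Both $W$ and $W_{-i}$ are $(\sum_jw_j)$-Lipschitz in $b$. With $\omega=\ln w_i$, we have $\partial_\omega W=w_ib_i(a_i)$ almost everywhere. For $k\in\{0,1\}$, integration by parts gives
$$\mathbb E[w_i^k\,b_i(a_i)]=-\mathbb E_{w_{-i}}\int W\cdot\big(e^{(k-1)\omega}f_i(\omega)\big)'\,d\omega .$$
So these two expectations are $O(n/\delta_i)$-Lipschitz, whatever the size of the bids. This covers $H_i^\delta$, the Step 2 payments, and $\mathbb Ec^+(a)=\sum_j\mathbb E[w_jb_j(a_j)]-\mathbb EW$. The probability $\theta$, and the expected price and expected bid in the offer, are $O(1)$-Lipschitz. The claim follows by taking products.

(b) The allocation $a$ depends only on $\omega_j=y_j+\ln w_j$ for $j\notin Q$. Their joint density changes by a factor of at most $\exp\sum_{j\notin Q}|y_j-y_j'|/\delta_j$. The probability $\theta$ depends only on $y_j$ for $j\in Q$. By (O1), $0\le\partial_{y_j}q\le q\le1/2$, so $|\partial_{y_j}\ln\theta|\le1\le1/\delta_j$. This proves the first and third claims, since the offer's contribution to $p_i^\delta$ and $X_i^\delta$ does not depend on $y_{-i}$.

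For $i\notin Q$ and fixed $\omega_{-i}$, the value $u_i(a_i)$ is a nondecreasing step function $\psi(\omega_i)$. Hence
$$\partial_iU_i(y)=\mathbb E\Big[\theta\int f_i(\omega-y_i)\,d\psi(\omega)\Big],$$
where $\psi=0$ if $i\in Q$. The same density comparison proves the second claim.

(c) Let $\tau(\omega)=\mathbb E[(w_i-1)\mathbf 1\{\ln w_i>\omega\}]$. Since $\mathbb Ew_i=1$, we have $H_i^\delta(u)=\mathbb E\int\tau\,d\psi$. If $\omega$ is below the mode of $f_i$, then
$$\tau(\omega)=\mathbb E[(1-w_i)\mathbf 1\{\ln w_i\le\omega\}]\le\Pr[\ln w_i\le\omega]=\delta_if_i(\omega).$$
Otherwise, by the Cauchy–Schwarz inequality,
$$\tau(\omega)\le\Pr[\ln w_i>\omega]+\mathbb E[w_i\mathbf 1\{w_i>2\}]\le\delta_if_i(\omega)+T^{-2}.$$
Now use $\theta\ge1/2$ and $\int d\psi\le2$. $\square$

*Proof of Lemma 3.* Take a grid of mesh $2^{-L^3}$ for $\ln m$. There are $2^{O(nL^3)}$ choices of a buyer, a scale and two grid points.

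We have $|G_i^\delta(u,m)|\le2\|u\|$. By Lemma 2(b), $|G_i^\delta(u,m)-G_i^\delta(u,m')|=O(d)\|u\|$ for $d\le3$. Suppose independent copies of a random variable are bounded by $B\|v_i\|$ in absolute value. By Bernstein's inequality, their average deviates from its mean by $O(B(\nu_i\varepsilon+\varepsilon^2))$, except with probability $2^{-CnL^3}$ for any chosen constant $C$. This deviation is $O(B\nu_i\varepsilon)$, since $\nu_i\ge\lambda-\varepsilon\ge\varepsilon$ for active $i$.

A union bound gives (a) and (b) on the grid, and Hoeffding's inequality gives (c) in the same way. By Lemma 2(a), rounding to the grid changes each quantity by at most $2^{-L^3}T^{O(1)}$. Rounding changes $d$ by at most the same amount. $\square$

*Proof of Lemma 4.* An inactive buyer only ever receives the offer. Truthful bidding is tight by (O2) and maximizes $2V-P$.

For an active buyer, let $V(m)$ and $S(m)$ be her expected value and expected $p_i$ when she bids $mv_i$. Let $R=\mathbb Er_i\in(0,3]$. Her slack $V(m)-\alpha(S(m)-R)$ is continuous in $m$, by the proof of Lemma 2(a). It is positive at $m=1/\alpha$, because $S(m)\le mV(m)$. Since $\Pr[\|v_i\|\ge s_i/2]\ge s_i/2$, (O3) gives
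$$S(m)=\Omega\big((\eta_i/n)\,s_i\sqrt{ms_i}\big)\qquad\text{for }ms_i\ge4.$$
So if $s_i>0$, the slack has a root $m_i>1/\alpha$, bounded independently of the others' strategies. The root is unique, because $dS=m\,dV$ and the offer makes $V$ strictly increasing. By truthfulness of the base auction, bidding $m_iv_i$ maximizes $\alpha m_iV-P$, so it is a best response by Lemma 1.

The root is a continuous function of the others' multipliers. Let buyers with $s_i=0$ bid zero. Brouwer's theorem then gives an equilibrium.

If $i$ is active and $|\hat s_i-s_i|\le\varepsilon$, then $\eta_i,s_i\ge1/(2T)$. Hence $S(M)=\Omega(\sqrt T)>4$ and $m_i\le M$. For active and inactive buyers alike, Lemma 1 now bounds $V(\beta)-P(\beta)$ and $\Delta(\beta)$ by $\alpha M\xi\le\zeta$. By (O4),
$$\Delta(\beta)\ge\frac{\zeta^2}{\bar A\,T^{O(1)}}\Pr[\|\beta(v_i)-m_iv_i\|\ge\zeta].$$
So this probability is at most $T^{O(1)}\bar A\xi/\zeta^2\le\zeta$. $\square$

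*Proof of Lemma 6.* Every block has $N_0=\lceil L^2\sqrt T\rceil$ periods. The first block uses the auction with all buyers inactive. Let $\tilde s_i$ be the average of $\|b_i\|$ in this block, capped at $1$. By Lemma 4 with $\zeta=2^{-L^3}$ and Bernstein's inequality, with probability $1-T^{-4}$ all buyers satisfy
$$|\tilde s_i-s_i|\le s_i/4+1/(7\sqrt T).$$
If $\tilde s_i<1/\sqrt T$, then $s_i\le2/\sqrt T$, and we output $\hat s_i=0$. Otherwise $s_i/2\le\tilde s_i\le2s_i$ and $s_i\ge1/(2\sqrt T)$, and we continue with buyer $i$ alone.

Let $\Lambda=\sqrt T$ and $\rho(z)=(1-e^{-\Lambda z})/\Lambda$. In the auction with parameters $(x_0,R)$, buyer $i$ names a bundle and a *tip* $z\ge0$. She receives the bundle with probability $x_0+\rho(z)$ and pays $z-R$. For $u>0$ and $\mu=e^{\Lambda u}$, the objective $\mu V-P$ is maximized by naming a favorite bundle and tipping
$$z_u=\max\{0,\;u+\ln\|v_i\|/\Lambda\}.$$
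This strategy has slack $B-\Psi(u)$, where
$$B=x_0s_i+R,\qquad \Psi(u)=\mathbb E\big[z_u-\|v_i\|\rho(z_u)\big].$$

The function $\Psi$ is nondecreasing and $1$-Lipschitz, with $\Psi(0)=0$, and it is unbounded if $s_i>0$. So for $B>0$ the slack has a root $u(B)>0$, which gives a best response by Lemma 1. If $s_i=0$, a zero tip is a best response. Thus these auctions always have equilibria.

In our case, $\|v_i\|\ge s_i/8$ has probability at least $7s_i/8$, and on this event $z_3-\|v_i\|\rho(z_3)\ge2.8$. Hence $\Psi(3)>2s_i$, and $u(B)\le3$ whenever $B\le2s_i$.

Fix such a $B$ and put $u=u(B)$. A tip at distance at least $1/\Lambda$ from $z_u$ lowers the buyer's objective $\mu V-P$, conditional on her valuation, by at least
$$\min_{|d|\ge1/\Lambda}\frac{e^{-\Lambda d}-1+\Lambda d}{\Lambda}=\frac1{e\Lambda}.$$
By Lemma 1, a $\xi_0$-best response does this with probability at most $e\Lambda e^{3\Lambda}\xi_0\le T^{-8}$. Also, except with probability $e^{-L^2/4}$, some period of a block has $\|v_i\|\ge s_i/2$. So with probability $1-T^{-6}$, the largest tip in a block is $u(B)\pm O(L/\Lambda)$.

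Run one block with $(x_0,R)=(1/2,0)$, so that $B=s_i/2$. Then bisect $[0,\tilde s_i]$ for $L$ steps, testing each midpoint $R$ by a block with parameters $(0,R)$. If the largest tip in that block is at most the largest tip in the $(1/2,0)$ block, then $u(R)\le u(s_i/2)+O(L/\Lambda)$. Applying $\Psi$ gives $R\le s_i/2+O(L/\Lambda)$, and we keep the upper half. In the opposite case $R\ge s_i/2-O(L/\Lambda)$, and we keep the lower half.

Output twice the final midpoint, capped at $1$. It is within $O(L/\sqrt T)$ of $s_i$. Rebates are always at most $1$, and when no failure occurs, tips are at most $4$. $\square$

*Proof of Proposition 4.* Run the mechanism of Theorem 4, and regard each epoch as a block. After each block, insert $\lceil\ln(2T/\xi_0)/(1-\gamma)\rceil$ idle periods, and publish the block's messages and outcomes only when these have passed.

A deviation in one period then cannot affect any other period until the delay is over. Its effect on discounted future value is therefore at most $\xi_0/2$. Hence a stable profile induces a $\xi_0$-equilibrium in every period, and Theorem 4 applies. Conversely, playing an exact equilibrium of each announced auction is stable.

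There are $O(nL)$ blocks, each idle period costs at most $n$, and $\ln(1/\xi_0)=O(\sqrt T+\log\bar A)$. This gives the additional term. $\square$
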